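\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\pu}{\overline{\mathrm{p}}}
\newcommand{\pl}{\underline{\mathrm{p}}}

\begin{document}

\title{The Mean Width of Confidence Intervals for Label Probabilities Is the Minimax Risk, up to a Sharp Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uncertainty sets for programmatic weak supervision yield two outputs: a prediction with minimax log-loss $R$, and a confidence interval for the label probabilities of every group of instances. Existing results establish when these intervals are valid but do not determine how wide they are. This paper shows that their width is governed by the minimax risk. Let $W$ be the mean width when the size of the group, and then the group, are chosen uniformly. For $n$ instances with binary labels and any $d$ features, we prove that
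$R-d/n\le W\le 2R\log\log(e/R)+4R$.
Both leading terms are sharp, including their constants. The iterated logarithm is also the exact worst-case precision with which the intervals determine the risk. In addition, almost all groups of size $s$ have the same interval up to $O(\sqrt{d/s})$. The bounds extend to any number of labels and to the subgroups of any given group. They imply that, in well-specified models, no method with simultaneous coverage can reduce the mean width by more than an iterated logarithm. The main tool is an inequality for linear programs with random weights whose error depends only on the number of constraints.
\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{rogrammatic} weak supervision replaces manual annotation with labeling functions (LFs), whose noisy guesses are combined into probabilistic labels \cite{ratner}. Such labels are more useful when they come with an assessment of how far they can be trusted. An assessment given by confidence intervals has to be valid, and it also has to be narrow enough to support decisions.

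Generative methods combine the guesses through a statistical model, such as conditional independence \cite{ds,liyu}. Minimax methods instead consider all the labelings that agree with some estimated expectations \cite{bf15,bf16,an}. \'Alvarez, Mazuelas, An, and Dasgupta \cite{source} use one such uncertainty set for two purposes. They obtain a minimax prediction (MMP), whose worst-case log-loss is the minimax risk. They also obtain simultaneous confidence intervals for the label probabilities of all groups of instances.

The width of these intervals is understood only qualitatively. It is observed in \cite{source} that larger groups and smaller uncertainty sets give tighter intervals, and the intervals are compared with those for exact expectations. That comparison does not bound the width, which remains positive with exact expectations. Related work bounds proportions from aggregate data \cite{duncan}, estimates Fr\'echet bounds for the performance of a given classifier \cite{polo}, and limits distribution-free intervals for the label probability at a single point \cite{barber}. To our knowledge, it has not been asked how the two outputs of \cite{source} are related. Does a small minimax risk force narrow intervals? Can the intervals be narrow when the risk is large? Can the risk be recovered from the intervals?

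The closest mathematical result is due to Barvinok and Samorodnitsky \cite{bs} (see also \cite{hj}). They bound the logarithm of the size of a set of binary vectors by its expected maximum weight under logistic weights. Counting does not suffice for our questions. An uncertainty set with one real-valued feature can have nearly maximal risk and contain only one hard labeling. Even for $d$ disjoint balanced blocks, counting loses a term of order $d\log(n/d)$. We replace the count by the maximum entropy and lose at most $d$. The proof uses the optimal basis and reduced costs of a random linear program, an idea from Dyer, Frieze, and McDiarmid \cite{dfm}.

This paper answers the three questions above for arbitrary LFs and features, through the following contributions.
\begin{itemize}
\item We show that the expected value of a linear program with logistic weights, over a cube cut by $d$ constraints, is within $d$ of the maximum entropy (Theorem~\ref{th:lp}).
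\item We show that almost all groups of a given size have nearly the same interval, which is given by two linear programs. The error has optimal order and involves no condition number (Theorem~\ref{th:typical}).
\item We bound the mean width above and below by functions of the minimax risk, with sharp leading constants. We also determine how much the risk can differ between uncertainty sets with identical intervals (Theorems~\ref{th:main} and~\ref{th:sharp}).
\item We give a lower bound for every method with simultaneous coverage, and show that few additional features remove the iterated logarithm (Theorems~\ref{th:any} and~\ref{th:refine}).
\end{itemize}

Section~\ref{sec:setting} defines the mean width, and Section~\ref{sec:lp} proves the inequality for random weights. Section~\ref{sec:typical} treats typical groups, Section~\ref{sec:main} relates width and risk, and Section~\ref{sec:any} considers general methods.

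\emph{Notation:} Logarithms are natural, $\ind$ is the indicator function, and $t_+=\max(t,0)$. We write $[n]=\{1,\ldots,n\}$ and $\V{x}(\I)=\sum_{i\in\I}x_i$. The binary entropy is $H(x)=-x\log x-(1-x)\log(1-x)$. The vector $\V{Z}$ has independent logistic components, with distribution function $\sigma(z)=1/(1+e^{-z})$ and density $\sigma(1-\sigma)$. Table~\ref{tab} collects the recurring symbols.

\begin{table}[ht]
\centering
\caption{Recurring symbols}\label{tab}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$\U$, $d$ & uncertainty set and number of features\\
$\G$, $N$ & parent group (by default the whole dataset) and its size\\
$\K$ & probabilities of label $y$ on $\G$ allowed by $\U$\\
$f(\I)$, $g(\I)$ & upper and lower endpoints for $\I$, multiplied by $|\I|$\\
$W$, $R$ & mean width and minimax risk\\
$[\underline u(\alpha),\overline u(\alpha)]$ & interval of a typical group with $\alpha N$ instances\\
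$\Psi(r)$ & $2r\log\log(e/r)+4r$\\
\bottomrule
\end{tabular}
\end{table}

\section{Mean width and minimax risk of uncertainty sets}\label{sec:setting}

This section recalls the framework of \cite{source} and isolates the two properties of uncertainty sets used in the proofs.

\subsection{Problem formulation}

There are $n$ instances with labels $y_i\in\mathcal{Y}=[T]$, $T\ge2$, and arrays of guesses $\Lambda_i$. A feature mapping $\Phi(\Lambda,y)\in\mathbb{R}^d$, $d\ge1$, has expectation $\B{\tau}=\frac1n\sum_i\Phi(\Lambda_i,y_i)$. An estimate $\widehat{\B{\tau}}$ and a tolerance $\B{\lambda}\succeq\V{0}$ define
\begin{equation}\label{eq:U}
\U=\Big\{\mathrm{p}_1,\ldots,\mathrm{p}_n\in\Delta(\mathcal{Y}):\ \Big|\frac1n\sum_{i=1}^n\E_{\mathrm{p}_i}\Phi(\Lambda_i,\cdot)-\widehat{\B{\tau}}\Big|\preceq\B{\lambda}\Big\}
\end{equation}
where $\Delta(\mathcal{Y})$ is the set of distributions on $\mathcal{Y}$ and the inequality is component-wise. We assume only that $\U$ is non-empty. Expectations are called exact if $\widehat{\B{\tau}}=\B{\tau}$ and $\B{\lambda}=\V{0}$.

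The confidence interval $[\pl_\I(y),\pu_\I(y)]$ of a non-empty group $\I$ is the range of $\frac1{|\I|}\sum_{i\in\I}\mathrm{p}_i(y)$ over $\U$. The minimax risk $R(\U)$ is the smallest worst-case average log-loss over $\U$. It equals the largest average entropy of an element of $\U$, and the MMP is the element that attains it \cite{topsoe,gd,an}.

Throughout, we fix a label $y$ and a parent group $\G\subseteq[n]$ with $N\ge1$ instances. Unless stated otherwise, sums run over $i\in\G$. The \emph{mean width} is
\begin{equation}\label{eq:W}
W=\frac1N\sum_{s=1}^N\binom Ns^{-1}\sum_{\I\subseteq\G,\ |\I|=s}\big(\pu_\I(y)-\pl_\I(y)\big).
\end{equation}
Thus all sizes receive the same weight, as do all groups of a given size. The mean width of any other family of intervals is defined in the same way.

The intervals in \eqref{eq:W} depend only on the polytope
$$\K=\big\{(\mathrm{p}_i(y))_{i\in\G}:(\mathrm{p}_1,\ldots,\mathrm{p}_n)\in\U\big\}\subseteq[0,1]^N.$$
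We set $f(\I)=\max_{\V{x}\in\K}\V{x}(\I)$, $g(\I)=\min_{\V{x}\in\K}\V{x}(\I)$, and
\begin{equation}\label{eq:R}
R=\max_{\V{x}\in\K}\frac1N\sum_iH(x_i)
\end{equation}
and denote the maximizer in \eqref{eq:R} by $\V{h}$. In the main case, $T=2$ and $\G=[n]$, we have $R=R(\U)$ and $\V{h}$ is the MMP. In general, $R$ is the minimax log-loss on $\G$ for predicting whether the label equals $y$.

\subsection{Two properties of uncertainty sets}

The first property below expresses that there are only $d$ constraints. The second is the classical minimax property of maximum entropy \cite{topsoe}.

\begin{lemma}\label{lem:prop}
For each $\V{x}\in\K$ there is a matrix $\V{A}\in\mathbb{R}^{d\times N}$ such that
\begin{equation}\label{eq:slice}
\{\V{z}\in[0,1]^N:\V{A}\V{z}=\V{A}\V{x}\}\subseteq\K.
\end{equation}
In addition, with the convention $0\cdot\infty=0$, each $\V{x}\in\K$ satisfies
\begin{equation}\label{eq:ce}
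C(\V{x},\V{h}):=\sum_i\Big(x_i\log\frac1{h_i}+(1-x_i)\log\frac1{1-h_i}\Big)\le NR.
\end{equation}
\end{lemma}
\begin{proof}
Take an element of $\U$ that gives $\V{x}$. For $i\in\G$, write $\mathrm{p}_i=x_i\delta_y+(1-x_i)\mathrm{r}_i$, where $\delta_y$ is the point mass at $y$ and $\mathrm{r}_i$ is a distribution with $\mathrm{r}_i(y)=0$. Let the $i$-th column of $\V{A}$ be $\Phi(\Lambda_i,y)-\E_{\mathrm{r}_i}\Phi(\Lambda_i,\cdot)$. If $\V{A}\V{z}=\V{A}\V{x}$, replacing each $x_i$ by $z_i$ leaves the expectation in \eqref{eq:U} unchanged. This proves \eqref{eq:slice}.

For $0<t<1$, the point $\V{h}^t=(1-t)\V{h}+t\V{x}$ is in $\K$. Gibbs' inequality gives
$$NR\ge C(\V{h}^t,\V{h}^t)=(1-t)C(\V{h},\V{h}^t)+tC(\V{x},\V{h}^t)\ge(1-t)NR+tC(\V{x},\V{h}^t).$$
Hence $C(\V{x},\V{h}^t)\le NR$, and \eqref{eq:ce} follows by letting $t\to0$.
\end{proof}

The reflected polytope $\V{1}-\K$ has the same two properties, with maximizer $\V{1}-\V{h}$. Results for upper endpoints therefore transfer to lower endpoints by reflection.

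\section{Linear objectives with random weights}\label{sec:lp}

This section computes the expected maximum of a random linear function over $\K$, up to an error proportional to $d$.

\begin{theorem}\label{th:lp}
Let $w_i=\psi_i(Z_i)$, where each $\psi_i$ is non-decreasing and $c$-Lipschitz, and let
$Q_i(x)=\E\big\{w_i\,\ind\{\sigma(Z_i)\ge1-x\}\big\}$ for $x\in[0,1]$. Then
\begin{equation}\label{eq:lp}
\max_{\V{x}\in\K}\sum_iQ_i(x_i)-cd\ \le\ \E\max_{\V{x}\in\K}\V{w}^\top\V{x}\ \le\ \max_{\V{x}\in\K}\sum_iQ_i(x_i).
\end{equation}
In particular,
\begin{equation}\label{eq:logistic}
NR-d\ \le\ \E\max_{\V{x}\in\K}\V{Z}^\top\V{x}\ \le\ NR.
\end{equation}
\end{theorem}
\begin{proof}
If $\psi_i$ is the identity, then $Q_i(x)=\int_{1-x}^1\log\frac u{1-u}\,du=H(x)$. So \eqref{eq:logistic} follows from \eqref{eq:lp}.

The upper bound in \eqref{eq:lp} is the known bound from marginal distributions \cite{mn,nst}. Let $\V{v}$ be the first maximizing vertex in some fixed order. Then $\E\V{v}\in\K$. Among $[0,1]$-valued variables with a given mean, the expected product with $w_i$ is largest for the indicator of an upper tail of $Z_i$. Thus $\E\{w_iv_i\}\le Q_i(\E v_i)$, and we sum over $i$.

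For the lower bound, fix a matrix $\V{A}$ with columns $\V{a}_i$ and full row rank $r\le d$, and let
$$M(\V{w},\V{x})=\max\{\V{w}^\top\V{z}:\V{z}\in[0,1]^N,\ \V{A}\V{z}=\V{A}\V{x}\}.$$
By \eqref{eq:slice}, after deleting redundant rows, it suffices to prove that
\begin{equation}\label{eq:goal}
\E M(\V{w},\V{x})\ge\sum_iQ_i(x_i)-cr\qquad\text{for all }\V{x}\in[0,1]^N.
\end{equation}

\emph{Step 1: reduction to a non-degenerate problem.}
Replacing $\psi_i(z)$ by $\psi_i(z)+\epsilon z$ and $c$ by $c+\epsilon$ changes both sides of \eqref{eq:goal} by $O(\epsilon)$. We may therefore assume that each $\psi_i$ is an increasing bijection of $\mathbb{R}$. The distribution function $F_i$ of $w_i$ is then continuous and strictly increasing. Since the weights are independent and atomless, the optimum is almost surely a unique vertex.

The function $M(\V{w},\cdot)$ is upper semicontinuous by compactness and is bounded by $\|\V{w}\|_1$. Each $Q_i$ is continuous. By the reverse Fatou lemma, it is enough to prove \eqref{eq:goal} for a dense set of $\V{x}$. We take $\V{x}\in(0,1)^N$ such that $\V{A}\V{x}$ is not in the image of any face of the cube of dimension less than $r$. This excludes a subset of finitely many proper affine subspaces.

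Every feasible point now has at least $r$ coordinates in $(0,1)$. At a vertex, the columns of these coordinates are linearly independent. Hence each vertex has exactly $r$ such coordinates, and their columns form a basis of $\mathbb{R}^r$.

\emph{Step 2: reduced weights.}
Let $\V{v}$ be a vertex and $\mathcal{B}=\{i:0<v_i<1\}$. Define $\B{\mu}$ by $\V{a}_j^\top\B{\mu}=w_j$ for $j\in\mathcal{B}$, and put $\rho_i=w_i-\V{a}_i^\top\B{\mu}$. (If $r=0$, then $\rho_i=w_i$.) We have $\rho_i=0$ on $\mathcal{B}$, and every feasible $\V{z}$ satisfies
\begin{equation}\label{eq:reduced}
\V{w}^\top(\V{v}-\V{z})=\sum_i\rho_i(v_i-z_i).
\end{equation}
Any one coordinate outside $\mathcal{B}$ can be moved slightly into $(0,1)$, with the coordinates in $\mathcal{B}$ restoring the constraints. Therefore $\V{v}$ is optimal if and only if $\rho_i\ge0$ whenever $v_i=1$ and $\rho_i\le0$ whenever $v_i=0$. From now on, $\V{v}$ is the unique optimal vertex for $\V{w}$.

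\emph{Step 3: varying one weight.}
Fix $i$ and all the weights other than $w_i$. The value $M$ is a convex piecewise linear function of the $i$-th weight, with slopes in $[0,1]$. So there are thresholds $t^-\le t^+$ in $[-\infty,\infty]$ such that the slope is $0$ below $t^-$, lies in $(0,1)$ between the thresholds, and is $1$ above $t^+$. These thresholds depend only on the other weights. The slope at $w_i$ is $v_i$, so almost surely $i\in\mathcal{B}$ if and only if $t^-<w_i<t^+$.

Suppose that $w_i>t^+$, so that $v_i=1$. Keep $\V{v}$ fixed and change the $i$-th weight to $t$. This does not change $\B{\mu}$ or the other reduced weights. By Step 2, $\V{v}$ remains optimal exactly for $t\ge\V{a}_i^\top\B{\mu}$. On the other hand, the objective value of $\V{v}$ has slope $1$ in $t$, so it agrees with $M$ exactly for $t\ge t^+$. Hence $\rho_i=w_i-t^+$. In the same way, $\rho_i=w_i-t^-$ if $w_i<t^-$. Almost surely, then,
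$$\rho_i(v_i-x_i)=(1-x_i)(w_i-t^+)_++x_i(t^--w_i)_+.$$
Let $\E_i$ denote the expectation over $w_i$ alone, and let $k_i=\min\{(1-x_i)(1-F_i),\,x_iF_i\}$. By independence,
\begin{equation}\label{eq:one}
\E_i\{\rho_i(v_i-x_i)\}=(1-x_i)\int_{t^+}^\infty(1-F_i)+x_i\int_{-\infty}^{t^-}F_i\ \ge\ \int_{\mathbb{R}}k_i-\int_{t^-}^{t^+}k_i.
\end{equation}

\emph{Step 4: the two integrals.}
The two functions in the definition of $k_i$ cross at $t_0=F_i^{-1}(1-x_i)$. Thus
$$\int_{\mathbb{R}}k_i=x_i\E(t_0-w_i)_++(1-x_i)\E(w_i-t_0)_+=\E(w_i-t_0)_++x_i(t_0-\E w_i)=Q_i(x_i)-x_i\E w_i.$$
Averaging the same two functions with weights $F_i$ and $1-F_i$ gives $k_i\le F_i(1-F_i)$. The substitution $t=\psi_i(z)$ then yields
$$\int_{t^-}^{t^+}k_i\le c\int_{\psi_i^{-1}(t^-)}^{\psi_i^{-1}(t^+)}\sigma(z)(1-\sigma(z))\,dz=c\,\E_i\ind\{i\in\mathcal{B}\}.$$
We take expectations in \eqref{eq:one}, sum over $i$, and use \eqref{eq:reduced} with $\V{z}=\V{x}$. This gives
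$$\E M(\V{w},\V{x})-\sum_ix_i\E w_i\ge\sum_i\big(Q_i(x_i)-x_i\E w_i\big)-c\,\E|\mathcal{B}|$$
which is \eqref{eq:goal} because $|\mathcal{B}|=r$.
\end{proof}

The proof charges at most $c$ to each fractional coordinate of the optimal vertex. For this reason the error does not depend on $N$, on the scale of the features, or on the norms of dual solutions.

\section{Confidence intervals of typical groups}\label{sec:typical}

This section shows that the interval of almost every group is determined by its size. For $0<\alpha\le1$, define
\begin{equation}\label{eq:u}
\overline u(\alpha)=\max_{\V{x}\in\K}\frac1N\sum_i\min\Big(1,\frac{x_i}\alpha\Big),\qquad
\underline u(\alpha)=1-\max_{\V{x}\in\K}\frac1N\sum_i\min\Big(1,\frac{1-x_i}\alpha\Big).
\end{equation}
Each value is given by a linear program, and $\underline u(\alpha)\le\overline u(\alpha)$.

\begin{theorem}\label{th:typical}
Let $\I$ contain each $i\in\G$ independently with probability $\alpha_i$. Then
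\begin{equation}\label{eq:bern}
0\le\max_{\V{x}\in\K}\sum_i\min(x_i,\alpha_i)-\E f(\I)\le\Big(2d\sum_i\alpha_i\Big)^{1/2}.
\end{equation}
In addition, for each $s\in[N]$ and $\delta\in(0,1)$, all but at most a fraction $\delta$ of the groups $\I\subseteq\G$ of size $s$ satisfy
\begin{equation}\label{eq:typical}
\max\Big(\big|\pu_\I(y)-\overline u(s/N)\big|,\ \big|\pl_\I(y)-\underline u(s/N)\big|\Big)\le\frac{\sqrt{2d}+\frac12+\sqrt{\frac12\log(4/\delta)}}{\sqrt s}.
\end{equation}
\end{theorem}
\begin{proof}
If $\V{v}\in\K$ attains $f(\I)$, then $\E\V{v}\in\K$ and $\E\{v_i\ind\{i\in\I\}\}\le\min(\E v_i,\alpha_i)$. This is the first inequality in \eqref{eq:bern}.

For the second, we may assume $0<\alpha_i<1$ by continuity. Realize the group as $\I=\{i:Z_i\ge\theta_i\}$, where $1-\sigma(\theta_i)=\alpha_i$, and let
$$w_i=\min\{1,c(Z_i-\theta_i)_+\}\le\ind\{i\in\I\}.$$
The logistic density is at most $\alpha_i$ to the right of $\theta_i$. Hence $\E\{\ind\{i\in\I\}-w_i\}\le\alpha_i/(2c)$, which implies $Q_i(x)\ge\min(x,\alpha_i)-\alpha_i/(2c)$. Theorem~\ref{th:lp} gives
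$$\E f(\I)\ge\E\max_{\V{x}\in\K}\V{w}^\top\V{x}\ge\max_{\V{x}\in\K}\sum_i\min(x_i,\alpha_i)-\frac{\sum_i\alpha_i}{2c}-cd.$$
Optimizing over $c>0$ proves \eqref{eq:bern}.

Now take all $\alpha_i=s/N$, so that the maximum in \eqref{eq:bern} is $s\,\overline u(s/N)$. Let $\mathcal{J}$ be a uniform group of size $s$, and couple $\I$ and $\mathcal{J}$ as initial segments of one random ordering. Adding an instance increases $f$ by an amount in $[0,1]$. Therefore
$$-(s-|\I|)_+\le f(\I)-f(\mathcal{J})\le(|\I|-s)_+.$$
Each positive part has expectation $\frac12\E\big||\I|-s\big|\le\frac12\sqrt s$. It follows that
$$|\E f(\mathcal{J})-s\,\overline u(s/N)|\le\sqrt{2ds}+\tfrac12\sqrt s.$$

Reveal the $s$ elements of $\mathcal{J}$ one at a time. For two choices of the next element, the completed groups can be coupled to differ by at most one exchange, which changes $f$ by at most $1$. Each increment of the Doob martingale thus has conditional range at most $1$. The Azuma--Hoeffding inequality gives $\mathbb{P}\{|f(\mathcal{J})-\E f(\mathcal{J})|>t\}\le2e^{-2t^2/s}$. We take $t^2=\frac s2\log(4/\delta)$ and repeat the argument for $\V{1}-\K$ to obtain \eqref{eq:typical}.
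\end{proof}

By this result, the two programs in \eqref{eq:u} approximate the intervals of nearly all $\binom Ns$ groups as soon as $s\gg d$. The relevant quantity is the \emph{fraction} of instances in the group. Replicating the dataset leaves \eqref{eq:u} unchanged, by concavity, so typical intervals do not shrink to points as the groups and the dataset grow together.

For example, $\min(1,2x)=x+\min(x,1-x)$ implies
$$\overline u(1/2)-\underline u(1/2)\ge2\max_{\V{x}\in\K}\frac1N\sum_i\min(x_i,1-x_i)$$
with equality if $\U$ fixes the proportion of label $y$ in $\G$. For binary labels, the right-hand side is twice the minimax 0-1 risk of randomized predictions studied in \cite{bf15}.

\section{Mean width in terms of the minimax risk}\label{sec:main}

This section proves the main inequalities and shows that they are tight. Two facts connect widths with entropy. The first is the elementary identity
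\begin{equation}\label{eq:H}
H(x)=\int_0^1\Big(\min\big(1,\tfrac x\alpha\big)+\min\big(1,\tfrac{1-x}\alpha\big)-1\Big)\,d\alpha
\end{equation}
which follows from $\int_0^1\min(1,x/\alpha)\,d\alpha=x-x\log x$. It is a mixture representation of the type used for proper scores \cite{schervish}. The second is that averaging over groups produces logistic weights.

\begin{lemma}\label{lem:layer}
Let $[a_\I,b_\I]$ be any bounded intervals indexed by the non-empty groups $\I\subseteq\G$, with mean width $W'$. Let $\I_\alpha$ contain each instance independently with probability $\alpha$. Then
\begin{equation}\label{eq:layer}
NW'=\int_0^1\E\big\{|\I_\alpha|(b_{\I_\alpha}-a_{\I_\alpha})\big\}\frac{d\alpha}\alpha
\end{equation}
where the empty group contributes zero. In addition, let $\mathcal{X}\subseteq[0,1]^N$ be non-empty and compact, with $\V{x}(\I)/|\I|\in[a_\I,b_\I]$ for all $\V{x}\in\mathcal{X}$ and all non-empty $\I$. Then
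\begin{equation}\label{eq:dominate}
NW'\ge\E\max_{\V{x}\in\mathcal{X}}\V{Z}^\top\V{x}.
\end{equation}
\end{lemma}
\begin{proof}
In \eqref{eq:layer}, a group of size $s$ receives weight $s\int_0^1\alpha^{s-1}(1-\alpha)^{N-s}d\alpha=\binom Ns^{-1}$, as required by \eqref{eq:W}.

Let $\xi_i$ be independent and uniform on $(0,1)$. The groups $\I_\alpha=\{i:\xi_i\le\alpha\}$ and $\I'_\alpha=\{i:1-\xi_i\le\alpha\}$ have the same distribution, and $Z_i=\log((1-\xi_i)/\xi_i)$ is logistic. Each $\V{x}\in\mathcal{X}$ satisfies
$$\V{Z}^\top\V{x}=\int_0^1\big(\V{x}(\I_\alpha)-\V{x}(\I'_\alpha)\big)\frac{d\alpha}\alpha\le\int_0^1\big(|\I_\alpha|b_{\I_\alpha}-|\I'_\alpha|a_{\I'_\alpha}\big)\frac{d\alpha}\alpha.$$
The right-hand side does not depend on $\V{x}$, and its expectation is $NW'$.
\end{proof}

Let $\Psi(r)=2r\log\log(e/r)+4r$ for $0<r\le1$, with $\Psi(0)=0$. This function is increasing, since $\Psi'\ge2$.

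\begin{theorem}\label{th:main}
For every non-empty uncertainty set, label, and parent group,
\begin{equation}\label{eq:main}
R-\frac dN\ \le\ W\ \le\ 2R\log\log\frac eR+4R.
\end{equation}
In addition, let $\K^\#$ be the set of $\V{x}\in[0,1]^N$ whose averages lie in the confidence intervals of all groups $\I\subseteq\G$. Then
\begin{equation}\label{eq:hull}
\max_{\V{x}\in\K^\#}\frac1N\sum_iH(x_i)\le\Psi(R).
\end{equation}
\end{theorem}
\begin{proof}
The lower bound follows from \eqref{eq:dominate} with $\mathcal{X}=\K$, together with \eqref{eq:logistic}.

For the other bounds, we apply \eqref{eq:bern} to $\K$ and $\V{1}-\K$ and insert the result in \eqref{eq:layer}. This gives
\begin{equation}\label{eq:area}
0\le\int_0^1\big(\overline u(\alpha)-\underline u(\alpha)\big)d\alpha-W\le\int_0^12\sqrt{\frac{2d}{\alpha N}}\,d\alpha=4\sqrt{\frac{2d}N}.
\end{equation}
By \eqref{eq:ce}, the group $\{i:h_i<\alpha/e\}$ has $f\le NR/\log(e/\alpha)$. Splitting the sum at this group shows that every $\V{x}\in\K^\#$ satisfies
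$$\frac1N\sum_i\min\Big(1,\frac{x_i}\alpha\Big)\le\beta_1(\alpha):=\frac{|\{i:h_i\ge\alpha/e\}|}N+\min\Big(1,\frac R{\alpha\log(e/\alpha)}\Big).$$
The same bound holds for $\V{1}-\V{x}$, with the function $\beta_0$ obtained by replacing $\V{h}$ with $\V{1}-\V{h}$. Since $\K\subseteq\K^\#$, \eqref{eq:area} gives $W\le\int_0^1(\beta_1+\beta_0-1)$. By \eqref{eq:H}, the same integral bounds the left-hand side of \eqref{eq:hull}. It remains to bound that integral by $\Psi(R)$.

The counting terms, together with the constant $-1$, contribute
$$\frac1N\sum_i\big(\min(1,eh_i)+\min(1,e(1-h_i))-1\big)\le\frac eN\sum_i\min(h_i,1-h_i)\le\frac{eR}{2\log2}\le2R$$
where we used $H(x)\ge2\log2\cdot\min(x,1-x)$. The two remaining terms vanish if $R=0$. Otherwise, each contributes at most
$$R+\int_R^1\frac{R\,d\alpha}{\alpha\log(e/\alpha)}=R+R\log\log\frac eR.$$
The total is at most $\Psi(R)$.
\end{proof}

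Thus the risk computed while fitting the MMP already describes the average of exponentially many intervals. The factor $\Psi(R)/R$ is less than $10$ whenever $R\ge10^{-8}$. The result also applies within the high-confidence groups examined in \cite{source}. For instance, if the MMP assigns probability $0.9$ to label $y$ throughout $\G$, then the subgroups of $\G$ have mean width at least $0.325-d/N$.

For $T$ labels, the entropy of a distribution $\mathrm{p}$ lies between $\max_yH(\mathrm{p}(y))$ and $\sum_yH(\mathrm{p}(y))$. Writing $W(y)$ for the mean width of label $y$ with $\G=[n]$, we obtain
$$\sum_{y\in\mathcal{Y}}W(y)\ge R(\U)-\frac{Td}n,\qquad \max_{y\in\mathcal{Y}}W(y)\le\Psi\big(\min(R(\U),1)\big).$$
From here on, $T=2$, $y=1$, and $\G=[n]$.

\subsection{Tightness of the lower bound}\label{sec:partition}

Suppose that the instances are partitioned into blocks $\C_1,\ldots,\C_d$ of sizes $n_j$. Let the $j$-th LF guess label $1$ on $\C_j$ and abstain elsewhere. Exact error rates give $\K=\{\V{x}\in[0,1]^n:\V{x}(\C_j)=k_j\text{ for all }j\}$, where $k_j$ counts the labels $1$ in $\C_j$. By concavity, the vector equal to $k_j/n_j$ on each $\C_j$ attains all the maxima in \eqref{eq:R} and \eqref{eq:u}. Hence \eqref{eq:H}, \eqref{eq:main}, and \eqref{eq:area} give
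\begin{equation}\label{eq:partition}
R-\frac dn\le W\le R.
\end{equation}
The leading term of the lower bound is therefore sharp over the whole range of risks.

The order of the correction $d/n$ is also sharp. By \eqref{eq:layer}, $nW$ is additive over the blocks. With $\phi(k)=k\sum_{l=1}^k1/l$, block $j$ contributes
$$\sum_{s=1}^{n_j}\Big(\min\big(1,\tfrac{k_j}s\big)+\min\big(1,\tfrac{n_j-k_j}s\big)-1\Big)=\phi(n_j)-\phi(k_j)-\phi(n_j-k_j)=n_jH\Big(\frac{k_j}{n_j}\Big)-\frac12+o(1)$$
as $k_j$ and $n_j-k_j$ grow. Thus $R-W=(\frac12+o(1))\,d/n$.

The same example shows that the order $\sqrt{d/s}$ in Theorem~\ref{th:typical} cannot be improved. Take $d\ge2$ equal blocks, $k_j=n_j/2$, and $s=n/2$. Then $\overline u(1/2)=1$, while $1-\pu_\I(1)=\frac1{2s}\sum_j\big||\I\cap\C_j|-k_j\big|$. By the central limit theorem for hypergeometric variables, the mean of this difference is asymptotic to $\frac12\sqrt{(d-1)/(\pi s)}$ as $n\to\infty$.

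\subsection{Tightness of the upper bound}

In the previous example, one vector attains \eqref{eq:u} for every $\alpha$. The mean width can exceed the risk when different group sizes are served by different vectors. This already happens with a single LF.

\begin{theorem}\label{th:sharp}
There is a sequence of uncertainty sets $\U_J$, each given by the exact log score of one LF that guesses probabilities, such that $0<R(\U_J)\to0$ and
$$\frac{W(\U_J)}{\Psi(R(\U_J))}\to1.$$
In addition, there are uncertainty sets $\U'_J$ that have the same confidence interval as $\U_J$ for every group and label, and satisfy
$$\frac{R(\U'_J)}{\Psi(R(\U_J))}\to1.$$
\end{theorem}
\begin{proof}
The construction is given in the Appendix.
\end{proof}

It is well known that bounds on the probabilities of events need not determine a convex set of distributions \cite{walley}. Theorems~\ref{th:main} and~\ref{th:sharp} quantify this loss for the minimax risk. By \eqref{eq:hull}, two uncertainty sets with the same intervals have risks that satisfy $R'\le\Psi(R)$, and the ratio $(2+o(1))\log\log(1/R)$ does occur. Consequently, no other summary of the intervals can locate the risk within a smaller factor for all uncertainty sets.

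\section{Optimality among methods with simultaneous coverage}\label{sec:any}

This section compares the intervals of \cite{source} with those of arbitrary methods, including methods that know how the labels are generated. We use the following result \cite[Theorem 3.1]{bs}: every non-empty $\mathcal{X}\subseteq\{0,1\}^n$ satisfies
\begin{equation}\label{eq:bs}
\log|\mathcal{X}|\le\E\max_{\V{x}\in\mathcal{X}}\V{Z}^\top\V{x}.
\end{equation}

Suppose that, given the guesses, the labels are independent with distributions $\eta_i$. Let $\bar\ell=-\frac1n\sum_i\log\eta_i(y_i)$ be the actual log-loss of these distributions. A method may use the guesses, the $\eta_i$, independent randomness, and side information about the labels. For each outcome of its randomness, the side information takes at most $e^\kappa$ values. For instance, $\kappa=k\log2$ for $k$ labeled instances, and $\kappa=d\log(n+1)$ for the exact expectations of $d$ indicator features.

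\begin{theorem}\label{th:any}
Suppose that the intervals of a method contain the actual proportions of label $1$ in all groups simultaneously with probability at least $1-\delta$. Then, for each $t>0$, their mean width satisfies
\begin{equation}\label{eq:any}
W'\ge\bar\ell-\frac{\kappa+t}n
\end{equation}
with probability at least $1-\delta-e^{-t}$. On the other hand, if $\eta_i(\cdot)\propto\exp\{\Phi(\Lambda_i,\cdot)^\top\B{\mu}\}$ for some $\B{\mu}\in\mathbb{R}^d$, then the intervals given by $\U$ satisfy
\begin{equation}\label{eq:spec}
W\le\Psi\Big(\min\big\{1,\ \bar\ell+(|\B{\tau}-\widehat{\B{\tau}}|+\B{\lambda})^\top|\B{\mu}|\big\}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Condition on the randomness of the method. For each value $\omega$ of the side information, let $W_\omega$ be the mean width of the resulting intervals. Let $\mathcal{X}_\omega$ be the set of labelings that they cover for all groups. By \eqref{eq:dominate} and \eqref{eq:bs}, $|\mathcal{X}_\omega|\le e^{nW_\omega}$.

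If coverage holds and \eqref{eq:any} fails, the actual labeling belongs to some $\mathcal{X}_\omega$ and has probability $e^{-n\bar\ell}<e^{-nW_\omega-\kappa-t}$. The total probability of such labelings is at most $\sum_\omega e^{-\kappa-t}\le e^{-t}$. This proves the first claim.

For the second, the average log-loss of $\eta$ under an element of $\U$ with feature expectation $\B{\tau}'$ equals $\bar\ell+(\B{\tau}-\B{\tau}')^\top\B{\mu}$. Hence $R(\U)\le\bar\ell+(|\B{\tau}-\widehat{\B{\tau}}|+\B{\lambda})^\top|\B{\mu}|$, and \eqref{eq:spec} follows from Theorem~\ref{th:main}.
\end{proof}

The condition on $\eta$ holds for the one-coin Dawid--Skene model with parameters in $(0,1)$, when the features are the LFs' errors and the class proportion \cite{liyu,an}. In that case, with exact expectations and large $n$, knowing the model reduces the mean width by a factor of at most about $2\log\log(e/\bar\ell)+4$. The last result shows that a few additional features, built from the MMP, remove this factor.

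\begin{theorem}\label{th:refine}
Suppose that $\U$ contains the actual labeling and has risk $R>0$, and let $0<\epsilon\le1/2$. The MMP determines a partition of the instances into at most
$$2+2\left\lceil\frac{\log\log_2(1/(\epsilon R))}{\log(1+\epsilon)}\right\rceil$$
groups with the following property. If the exact label proportions of these groups are added to the constraints, the mean width becomes at most $(1+3\epsilon)R$.
\end{theorem}
\begin{proof}
Let $q_i=\min(h_i,1-h_i)$ and $t_i=-\log\max(q_i,\epsilon R)\ge\log2$. Round $t_i$ up to the nearest number $t'_i$ of the form $(1+\epsilon)^k\log2$, with $k\ge0$ an integer. Group the instances by $t'_i$ and by the label that $h_i$ favors, breaking ties in a fixed way. The number of groups is as stated.

Let $\V{h}'$ assign probability $e^{-t'_i}$ to the label that is not favored. This prediction is constant on each group. If the actual label is not the favored one, the loss of $h'_i$ is $t'_i\le(1+\epsilon)\log(1/q_i)$. Otherwise, it is at most
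$$-\log\big(1-\max(q_i,\epsilon R)\big)\le-\log(1-q_i)+2\epsilon R.$$
The actual log-loss of $\V{h}$ is at most $R$ by \eqref{eq:ce}, so that of $\V{h}'$ is at most $(1+3\epsilon)R$.

Consider the uncertainty set given by the new proportions alone. The log-loss of $\V{h}'$ is constant on this set, so its risk is at most $(1+3\epsilon)R$. By \eqref{eq:partition}, so is its mean width. Intersecting it with $\U$ can only narrow the intervals.
\end{proof}

\section{Conclusion}

The confidence intervals and the minimax risk of an uncertainty set measure nearly the same quantity. The mean width is at least the risk minus $d/n$, and it can exceed the risk by a factor $(2+o(1))\log\log(1/R)$ but no more. Moreover, a single pair of curves describes the intervals of almost all large groups. The label entropy bounds the mean width of every simultaneous method with limited access to labels, so much narrower intervals require more informative LFs or a restricted family of groups.

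\textbf{Limitations and future work:} The results concern typical groups and averages over groups. A particular group, such as one defined by the guesses, can have a much narrower interval. The best constant multiplying $d/N$ in \eqref{eq:main} remains open. It lies in $[\log2,1]$, where the lower value comes from $N=d$ and $\K=\{(\frac12,\ldots,\frac12)\}$. Theorem~\ref{th:refine} assumes exact proportions, and we have not studied the cost of estimating them or evaluated the bounds on benchmark datasets.

\appendix[Proof of Theorem~\ref{th:sharp}]

\begin{proof}
\emph{Construction.}
For $J\ge2$, let $a=\lceil2\log_2J\rceil$ and $\gamma_j=j+a$. Let $D$ be a large multiple of $\gamma_1$. For each $j\in[J]$ there are two blocks $\C_j^+$ and $\C_j^-$, each with $D2^j$ instances, so that $n=D(2^{J+2}-4)$. We write $\gamma(i)=\gamma_j$ for $i\in\C_j^\pm$.

The LF gives label $1$ odds $2^{\gamma_j}$ on $\C_j^+$ and odds $2^{-\gamma_j}$ on $\C_j^-$. The only feature is its log score. The actual labels are those favored by the LF, except on $D/\gamma_1$ instances of $\C_1^+$.

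For $\V{x}\in[0,1]^n$, let $q_i$ be the probability of the label that is not favored. That is, $q_i=x_i$ on the negative blocks and $q_i=1-x_i$ on the positive blocks. The expected log score at $i$ is $\log(1+2^{-\gamma(i)})+q_i\gamma(i)\log2$. With the exact expectation, we therefore have
$$\K=\Big\{\V{x}\in[0,1]^n:\sum_i\gamma(i)q_i=D\Big\}.$$
This set is invariant under exchanging the two labels together with the positive and negative blocks.

\emph{The risk.}
Let $r=(D\log2)/n$, which does not depend on $D$. Using the LF itself as a prediction gives
$$R\le r+\frac1n\sum_i2^{-\gamma(i)}=r+\frac{2JD2^{-a}}n\le r\Big(1+\frac3J\Big).$$
Hence $R\to0$. Also $R>0$, since $\K$ contains fractional points. As $\log\log(e/r)=\log J+O(1)$ and $\Psi$ is increasing,
\begin{equation}\label{eq:psiJ}
\Psi(R)\le(2+o(1))\,r\log J.
\end{equation}

\emph{The mean width.}
For $\alpha\in[2^{-j},2^{1-j}]$, take $q_i=2^{-j}/\gamma_j\le\alpha$ on $\C_j^-$ and $q_i=0$ elsewhere. This defines a point of $\K$, and it gives $\overline u(\alpha)\ge\frac12+D/(n\gamma_j\alpha)$. By symmetry, $\underline u(\alpha)\le\frac12-D/(n\gamma_j\alpha)$. Choose $D$ so large that $4\sqrt{2/n}\le r$. Then \eqref{eq:area} with $d=1$ gives
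$$W\ge2r\sum_{j=1}^J\frac1{j+a}-r=(2-o(1))\,r\log J.$$
Together with \eqref{eq:psiJ} and \eqref{eq:main}, this proves the first claim.

\emph{A second set with the same intervals.}
Let $\U'_J$ be the set with polytope $\K^\#$. It has the form \eqref{eq:U}, as follows. Add an LF with a different output on each instance, which $\U_J$ ignores. Then use one feature $\frac n{|\I|}\ind\{i\in\I,\ y=1\}$ for each non-empty group, with estimate and tolerance equal to the midpoint and half-width of its interval. Since $\K\subseteq\K^\#$, the two sets have the same intervals.

Define $\V{x}^\circ$ by
$$q^\circ_i=\frac{2^{-j}}{(\gamma_j+1)(\gamma_j+2)}\qquad\text{for }i\in\C_j^\pm.$$
We claim that $\V{x}^\circ\in\K^\#$. By symmetry, it suffices to show that $\V{x}^\circ(\I)\le f(\I)$ for each group $\I$. Let $\I^+$ and $\I^-$ be the parts of $\I$ in the positive and negative blocks. Setting $q_i=0$ on the positive blocks gives
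\begin{align}
f(\I)-|\I^+|&\ge\max\Big\{\V{q}(\I^-):\V{q}\in[0,1]^{\I^-},\ \sum_{i\in\I^-}\gamma(i)q_i\le D\Big\}\nonumber\\
&=\min_{\mu\ge0}\Big\{D\mu+\sum_{i\in\I^-}\big(1-\mu\gamma(i)\big)_+\Big\}.\label{eq:knap}
\end{align}
The inequality holds because any unused part of $D$ can be spent by raising $q_i$ on the negative blocks, which does not decrease $\V{x}(\I)$. The equality is linear programming duality.

Fix $\mu\ge0$. On a block with $\mu(\gamma_j+1)\le1$, we have $1-\mu\gamma_j\ge1/(\gamma_j+1)\ge q^\circ_i$. The other negative blocks, if any, are those with $j\ge j_0$, where $\mu(\gamma_{j_0}+1)>1$. Their total mass under $\V{q}^\circ$ is
$$\sum_{j=j_0}^J\frac D{(\gamma_j+1)(\gamma_j+2)}\le\frac D{\gamma_{j_0}+1}<D\mu.$$
So the minimum in \eqref{eq:knap} is at least $\V{q}^\circ(\I^-)$. Hence $f(\I)\ge|\I^+|+\V{q}^\circ(\I^-)\ge\V{x}^\circ(\I)$, as claimed.

Finally, $H(q^\circ_i)\ge q^\circ_i\,j\log2$ on $\C_j^\pm$. Therefore
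$$R(\U'_J)\ge2r\sum_{j=1}^J\frac j{(j+a+1)(j+a+2)}\ge2r\Big(\sum_{j=1}^J\frac1{j+a+1}-1\Big)=(2-o(1))\,r\log J.$$
Together with \eqref{eq:psiJ} and \eqref{eq:hull}, this proves the second claim.
\end{proof}

\end{document}
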